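# The generative capacity of weighted constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which sets of surface forms Harmonic Grammar (HG) can generate when the constraints are fixed and local and only the weights vary. For any alphabet $\Sigma$ there is one pair of local constraints, over a larger segment inventory, such that *every* set of nonempty words over $\Sigma$ is the set of well-formed nonempty $\Sigma$-words under some weighting. Integer weights yield exactly the regular languages, and no system of local constraints with integer weights can yield more. Two constraints have VC dimension 1 on binary tableaux and define at most two languages in Optimality Theory (OT). The known parity between weighting and ranking therefore fails completely when underlying forms are hidden. We also find the rate at which it fails. With $k$ local constraints and underlying forms of length at most $n$, the worst-case VC dimension of HG surface languages is $(k(k-1)+o(1))\log_2 n$, while that of OT never exceeds $\log_2 k!$.

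*Key words:* generative capacity, learnability, hidden structure, Harmonic Grammar, Optimality Theory, VC dimension

## 1. Introduction

Harmonic Grammar (HG; Legendre et al., 1990) and Optimality Theory (OT; Prince and Smolensky, 1993/2004) both attribute the differences among languages to the priorities given to one shared set of constraints. In OT this hypothesis is restrictive by simple counting, since $k$ constraints have $k!$ rankings. In HG the priorities are numerical weights, and typologies can be infinite (Legendre et al., 2006). Pater et al. (2007) and Pater (2009) argue that weighting is nevertheless restrictive when constraints are suitably local, and Bane and Riggle (2010) examine this claim in concrete systems.

Learning theory has so far found the two models to be alike. The Vapnik-Chervonenkis (VC) dimension on binary tableaux is $k-1$ both for OT (Riggle, 2009) and for HG (Bane et al., 2010). When the data are input-output pairs, a suitable HG learner needs a sample only linear in $k$, however many candidates compete (Daniely and Shalev-Shwartz, 2014). These results give the learner the underlying forms, which children do not hear. Bane et al. leave hidden structure as an open problem, and comparisons of the two models on that problem have relied mainly on simulation (Boersma and Pater, 2008; Jarosz, 2013).

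We show that, for a learner who sees only surface forms, a known finite set of local weighted constraints may impose no restriction at all on the words over a given alphabet. Two fixed constraints generate every language as the ratio of their weights varies, and exactly the regular languages as it varies over the rationals. They are built from bans on segments and adjacent pairs of segments, penalties on segmental changes, and penalties on deletion next to a given segment. The last of these cannot be dropped. We then show that bounding the length of underlying forms by $n$ replaces the dimension $k-1$ by $k(k-1)\log_2 n$, with a sharp leading constant.

The closest precedent in linguistics is the theorem of Peters and Ritchie (1971) that transformational grammars with one fixed base generate all recursively enumerable languages, also by deletion and filtering. There the transformations vary with the language; here only one number does. Other work shows that individual OT grammars can be computationally powerful (Frank and Satta, 1998; Lamont, 2021; Hao, 2024). Our concern is the class of languages defined by a fixed constraint set.

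Several ingredients come from other fields. Storing a language in the digits of a real parameter goes back to Rabin (1963) and Siegelmann and Sontag (1994). Using cheap paths of a weighted automaton to detect false computations is the method of Almagor et al. (2022) for the undecidability theorem of Krob (1994). The additional difficulty in HG is that every constraint is violable at a finite price and every candidate competes, including those that follow only the profitable parts of a path. Our upper bounds adapt Gaubert's (1995) determinization argument and Elizalde and Woods's (2007) count of inference functions. For the related problem of tuning sequence alignment, Balcan et al. (2021) prove a logarithmic lower bound on the pseudo-dimension.

Section 2 defines local constraints and surface languages. Section 3 shows how competition among candidates can verify a computation. Section 4 characterizes the generative capacity of HG, and Section 5 determines the VC dimension for inputs of bounded length. Section 6 discusses the consequences for learning.

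## 2. Background

Fix a finite inventory $\Gamma$ of segments. A *column* is a pair $x{:}y$ with $x,y\in\Gamma\cup\{\varepsilon\}$, not both $\varepsilon$. It is a deletion if $y=\varepsilon$ and an insertion if $x=\varepsilon$. A *candidate* $\gamma$ is a string of columns. Its left components spell its input and its right components spell its output. All candidates with the same input compete.

A *tier* is a map $\tau$ that sends each column to a symbol or to $\varepsilon$. For example, a tier may retain the columns themselves, their outputs, or only their output vowels. A *term* counts the occurrences of a fixed nonempty string in $\#\tau(\gamma)\#$, where $\#$ marks the word edge. A constraint is *local* if it is a finite sum of terms, with repetition allowed.

Our constructions use only the following *elementary* constraints (compare McCarthy and Prince, 1995; Côté, 2000; Zuraw, 2007):

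- $*y$ and $*yy'$ count a segment, or an adjacent pair, in the output. One member of the pair may be $\#$.
- $*\mathrm{Map}(x{:}y)$, for $x\ne y$, counts the columns $x{:}y$. These are segment-specific forms of Max, Dep and Ident.
- *Contextual Max* counts the deletions immediately before, or immediately after, a column with a specified output segment.

A weighting of $k$ constraints is a vector $\vec w$ of $k$ positive reals. The *cost* of a candidate is the weighted sum of its violations. A candidate is *optimal* if no competitor costs less. As in Bane et al. (2010), tied optima are all grammatical. Optima exist because only finitely many violation vectors lie below any given cost. In keeping with Richness of the Base, every string is a possible input, so the *surface language* is

$$S(\vec w)=\{\,y\in\Gamma^* : y\text{ is the output of an optimal candidate for some input in }\Gamma^*\,\}.\tag{1}$$

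We write $S_n(\vec w)$ for the subset obtained from inputs of length at most $n$. A class of languages *shatters* a set $Y$ if every subset of $Y$ is the intersection of $Y$ with a language in the class. Its VC dimension is the supremum of the sizes of the sets it shatters.

Any finite set of local constraints is computed by one deterministic finite automaton, which we call its *evaluator*. The evaluator reads columns and remembers the last few symbols on each tier. It assigns nonnegative violations at each step and at the end of the word. If it reads the same string from two different states, the totals differ by at most a constant, because only occurrences that straddle the starting point are affected.

## 3. Optimization as verification

The plan is to let an underlying form spell out a computation that produces a word. One candidate deletes the computation and pronounces the word. It loses to a competitor whenever the computation contains an error.

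Throughout this section $r\ge1$ and $\alpha=(\alpha_1,\dots,\alpha_r)\in(0,1)^r$. We use $r+1$ constraints, weighted by

$$\vec w(\alpha)=\Big(1-\frac{\alpha_1+\dots+\alpha_r}{r},\ \frac{\alpha_1}{r},\ \dots,\ \frac{\alpha_r}{r}\Big).\tag{2}$$

These are the barycentric coordinates of $\alpha$ with respect to the points $p_0,\dots,p_r$, where $p_0=0$ and $p_j$ is $r$ times the $j$-th unit vector.

**Definition 1.** An *inspector* consists of a finite alphabet $A$ with two special symbols $\vdash$ and $\dashv$, a map $\pi:A\to\Sigma\cup\{\varepsilon\}$, and a nondeterministic finite automaton over $A$. Each transition $e$ reads one symbol and has a value $v(e)$, an affine function of $\alpha$ with integer coefficients.

A *run* on $u\in A^*$ is a nonempty path that reads a contiguous substring of $u$. Its value is the sum of the values of its transitions. It is *complete* if it leads from an initial state to a final state. The string $u$ *passes* if it begins with $\vdash$, ends with $\dashv$, and has no complete run of negative value.

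A column $a{:}\pi(a)$ is called *plain*, as is a candidate made of such columns.

**Lemma 3.1.** *Fix an inspector and an integer $K\ge1$ such that $|v(e)|\le K$ at $p_0,\dots,p_r$ for every transition $e$. There are an inventory $\Gamma\supseteq\Sigma\cup A$ and constraints $c_0,\dots,c_r$, each a sum of elementary constraints, with the following properties for every $\alpha$.*

*(a) Every word in $S(\vec w(\alpha))\cap\Sigma^+$ is $\pi(u)$ for some $u$ that passes.*

*(b) If $u$ passes and no run on $u$ has value below $-K$, then the plain candidate for $u$ is optimal. It is the only optimum if, in addition, every complete run has positive value.*

*Proof.* Let $E$ be the set of transitions, and let $\Gamma$ be the disjoint union of $\Sigma$, $A$, $E$ and $\{\triangleleft,\triangleright,\bot\}$. We first weight the elementary constraints and afterwards combine them.

Give $*y$ the weight $\mu(y)$, equal to $1$ on $\Sigma$, to $4K$ on $A$, and to $0$ elsewhere. Put $\mu(\varepsilon)=0$. Weight the $*\mathrm{Map}$ constraints so that each column has the following cost, including $\mu$ of its output.

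| Column | Condition | Cost |
|---|---|---|
| $a{:}\pi(a)$ | $a\in A$ | $K$ |
| $a{:}e$ | $e\in E$ reads $a$ | $K+v(e)$ |
| $a{:}\triangleleft$ | $a\in A\setminus\{\vdash\}$ | $K-1$ |
| $a{:}\triangleright$ | $a\in A\setminus\{\dashv\}$ | $K-1$ |
| $x{:}\bot$ | $x\in\Gamma\setminus A$ | $0$ |
| $x{:}x$ | $x\in\Gamma\setminus A$ | $\mu(x)$ |
| any other column (a *bad* column) | | $4K$ |

Every column $x{:}y$ costs at least $\mu(y)$, with equality when $x=y$, so nonnegative weights achieve this.

Call a transition *left-open* if its source is not initial, and *right-open* if its target is not final. Impose a *penalty* of $4K$ on each of the following:

1. an output pair $ye$, where $e$ is left-open and $y\in\Gamma\cup\{\#\}$ is not a transition into the source of $e$;
2. an output pair $ey$, where $e$ is right-open and $y\in\Gamma\cup\{\#\}$ is not a transition out of the target of $e$;
3. an output pair $y\triangleleft$ or $\triangleright y$ with $y\in\Gamma$;
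4. a deletion immediately before $\triangleleft$ or a left-open transition;
5. a deletion immediately after $\triangleright$ or a right-open transition.

No other elementary constraint is used. Each weight is affine in $\alpha$ and is a nonnegative integer at each $p_j$. Let $c_j$ be the sum of the elementary constraints, each repeated as many times as its weight at $p_j$. By (2), weighting $c_0,\dots,c_r$ by $\vec w(\alpha)$ gives exactly the costs just described.

(a) Let an optimal candidate have its output in $\Sigma^+$. Candidates with outputs in $(\Sigma\cup\{\bot\})^*$ incur no penalties. We could therefore lower the cost by removing any insertion, by changing any column with input $x\in\Gamma\setminus A$ to $x{:}\bot$, or by making plain any non-plain column with input in $A$. So the candidate is the plain candidate of some $u\in A^+$.

If $u$ did not begin with $\vdash$, changing the output of the first column to $\triangleleft$ would save $1$ and incur no penalty. The same applies to $\dashv$ and $\triangleright$ at the other edge. Finally, take any complete run and replace the outputs of the columns it reads by its transitions. This incurs no penalty and changes the cost by the value of the run. That value is therefore nonnegative, and $u$ passes.

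(b) Take any candidate for $u$. Subtract $K$ from the cost of each column that has an input symbol, and call the result the column's *excess*. The candidate's cost minus that of the plain candidate is the sum of its excesses and penalties.

Plain columns have excess $0$, and bad columns have excess at least $3K$. Group the columns from the second row of the table into maximal consecutive sequences that form runs. A complete run has nonnegative total excess. What remains are incomplete runs and single columns from the third and fourth rows. Call these *deficient pieces*. Each has excess at least $-K$.

We claim that each deficient piece has a penalty at one of its ends or is adjacent to a bad column. A column $a{:}\triangleleft$ with $a\ne{\vdash}$ cannot come first, so it incurs penalty 3 or 4. Next, suppose a run begins with a left-open transition $e$. If a deletion precedes it, penalty 4 applies. Otherwise penalty 1 applies, unless the preceding column outputs a transition into the source of $e$. In that case the preceding column is bad, by maximality of the run. The right-hand cases are symmetric, which proves the claim.

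Each penalty or bad column serves at most two deficient pieces, one on either side, and contributes at least $3K>2K$. The total is therefore nonnegative. If all complete runs have positive value, the total is zero only when every column is plain. □

Fig. 1 illustrates the lemma with $r=K=1$ and an inspector whose map $\pi$ erases every symbol. The inspector enters a middle state on $\vdash$ and leaves it on $\dashv$, both with value $0$. In that state it reads $a$ with value $\alpha$ and $b$ with value $-1$. Under the weights $(1-\alpha,\alpha)$, the plain candidate is optimal exactly when $2\alpha-1\ge0$. The third candidate tries to collect the negative value alone, and contextual Max stops it.

| $\vdash aba\dashv$ | $c_0$ | $c_1$ |
|---|---|---|
| $\varepsilon$ (plain) | 5 | 5 |
| $e_\vdash\, e_a\, e_b\, e_a\, e_\dashv$ | 4 | 6 |
| $e_\vdash\, e_b\, e_\dashv$ | 20 | 20 |

Figure 1: A tableau that tests the first binary digit of $\alpha$.

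The bound $-K$ in (b) prevents us from storing a computation in large integer counters, since partial runs would then outweigh the penalties. We store it in the digits of bounded real numbers instead.

**Definition 2.** A *machine* has an integer base $B\ge2$, finitely many real registers, finitely many control states, and finitely many rules. A rule leads from one state to another and emits a symbol of $\Sigma$ or $\varepsilon$. To each register it applies one of the operations

$$\text{keep: }x\mapsto x,\qquad \text{load: }x\mapsto\alpha_j,\qquad \text{push }d\text{: }x\mapsto\frac{x+d}{B},\qquad \text{pop }d\text{: }x\mapsto Bx-d,$$

where $d\in\{0,\dots,B-1\}$. There are distinct start and halting states, and every rule leaving the start state loads every register. A *computation* is a path of rules $\rho_1,\dots,\rho_T$ from the start state to the halting state along which all register values stay in $[0,1]$.

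If no $\alpha_j$ has a terminating base-$B$ expansion, each register behaves as a stack of digits: pop $d$ is possible exactly when the leading digit is $d$.

Let $\Lambda=\mathbb Z+\mathbb Z\alpha_1+\dots+\mathbb Z\alpha_r$. For $N\ge1$, let $\Lambda_N$ consist of the numbers $m_0+\sum_j m_j\alpha_j$ with integer coefficients and $|m_1|,\dots,|m_r|\le N$.

**Definition 3.** A *bracketing* of a computation assigns to each register numbers $\ell_t,h_t\in\Lambda\cap[0,1]$, for $1\le t\le T$, such that the four quantities

$$B\big(\varphi_t(\ell_{t-1})-\ell_t\big),\qquad B\big(h_t-\varphi_t(h_{t-1})\big),\qquad \ell_t,\qquad 1-h_t\tag{3}$$

are nonnegative. Here $\varphi_t$ is the operation that $\rho_t$ applies to the register. Since $\varphi_1$ is constant, $\ell_0$ and $h_0$ are immaterial. The bracketing is *strict* if all these quantities are positive.

**Lemma 3.2.** *For every machine there are an inventory $\Gamma\supseteq\Sigma$ and constraints $c_0,\dots,c_r$, each a sum of elementary constraints, with the following properties for every $\alpha$.*

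*(a) Every word in $S(\vec w(\alpha))\cap\Sigma^+$ is emitted by a computation.*

*(b) If a computation has a bracketing, its word is the output of an optimal candidate. If the bracketing is strict, that candidate is the only optimum for its input. If the computation has $T$ steps and the bracketing lies in $\Lambda_N$, the input has length $O(TN)$.*

*Proof.* We build an inspector. Its alphabet consists of *delimiters* and *tallies*. The delimiters are $\vdash$, $\dashv$ and the rules. A tally is a triple $(q,z,\eta)$, where $q$ is a control state, $z$ is the variable $\ell$ or $h$ of some register, and $\eta$ is one of the formal terms $\pm1,\pm\alpha_1,\dots,\pm\alpha_r$. The map $\pi$ sends each rule to its emission and erases everything else.

Say that a rule begins in its source and ends in its target, and that a tally begins and ends in its state $q$. The symbol $\vdash$ ends in the start state and begins in no state; $\dashv$ begins in the halting state and ends in no state. A pair of symbols is *legal* if the first ends where the second begins. A string from $\vdash$ to $\dashv$ whose adjacent pairs are all legal has the form

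$$\vdash Z_0\,\rho_1\,Z_1\cdots\rho_T\,Z_T\dashv.\tag{4}$$

Here the rules form a path from start to halt, and each $Z_t$ is a possibly empty block of tallies. Let $z_t$ be the sum of the terms for the variable $z$ in $Z_t$.

The automaton is a disjoint union of components. For each illegal pair, one component reads that pair with values $-1$ and $0$.

The remaining components compute (3). For a given rule $\rho$ and register, each quantity in (3) has the form $az_{t-1}+b+a'z_t$. Here $a,a'$ are integers with $|a|\le B^2$ and $|a'|\le B$, and $b$ is an integer affine function of $\alpha$ with $|b|\le B^2$ on $(0,1)^r$. The component for this quantity reads a delimiter, a block of tallies, $\rho$, a second block, and a delimiter. A tally for $z$ with term $\eta$ has value $a\eta$ in the first block and $a'\eta$ in the second. The central $\rho$ has value $b$, and all other values are $0$.

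On a string (4), the values of the complete runs are exactly the quantities (3). Apply Lemma 3.1 with $K=7rB^2$, which bounds all transition values at $p_0,\dots,p_r$.

(a) A string that passes has the form (4), and its quantities (3) are nonnegative. Let $x_t$ be the true value of a register after $\rho_1,\dots,\rho_t$. Since $\varphi_1$ is constant and every $\varphi_t$ is nondecreasing, induction gives $\ell_t\le x_t\le h_t$. Hence $0\le x_t\le1$, and the rules form a computation.

(b) Leave $Z_0$ empty. In $Z_t$, spell each number $m_0+\sum_j m_j\alpha_j\in[0,1]$ of the bracketing as follows. Write $|m_j|$ copies of $\pm\alpha_j$ for each $j$. Whenever the running sum leaves $[0,1)$, insert a term $\pm1$ that returns it there. The result is the fractional part of the desired number; add a final $+1$ if that number is $1$. A number in $\Lambda_N$ takes at most $2rN+1$ tallies.

All running sums lie in $[-1,2]$, so the terms for one variable in any substring of a block sum to at most $3$ in absolute value. Every run therefore has value at least $-(3B^2+B^2+3B)\ge-K$, and Lemma 3.1(b) applies. □

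To find bracketings, define the *age* of a register to be the number of steps since it was last loaded.

**Lemma 3.3.** *Suppose that throughout a computation all ages are at most $g$ and all register values lie in $[\sigma,1-\sigma]$. If $\Lambda$ meets every closed interval of length $\theta>0$, and $2\theta(2B+1)^g<\sigma$, then the computation has a strict bracketing.*

*Proof.* When a register has value $x_t$ and age $i$, choose $\ell_t,h_t\in\Lambda$ so that $x_t-\ell_t$ and $h_t-x_t$ lie in $[\theta(2B+1)^i,\ 2\theta(2B+1)^i]$. Then $0<\ell_t<x_t<h_t<1$, which settles the case of a load. Every other operation has slope at most $B$, so

$$\varphi_t(\ell_{t-1})\ \ge\ x_t-2B\theta(2B+1)^{i-1}\ >\ x_t-\theta(2B+1)^i\ \ge\ \ell_t.$$

The argument for $h_t$ is symmetric. □

## 4. The generative capacity of Harmonic Grammar

We now take $r=1$, so that there are two constraints, weighted $(1-\alpha,\alpha)$. The digits of $\alpha$ will list the transitions of an automaton, and one fixed machine will interpret the list.

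**Theorem 4.1.** *For every finite nonempty alphabet $\Sigma$ there are an inventory $\Gamma\supseteq\Sigma$ and two local constraints with the following properties.*

*(a) Every $L\subseteq\Sigma^+$ equals $S(\vec w)\cap\Sigma^+$ for some weighting $\vec w$.*

*(b) The weights can be taken to be integers if and only if $L$ is regular. If $L$ has a deterministic automaton with $m$ states, weights of $O(m^2)$ bits suffice.*

*In both cases the weighting can be chosen so that each word of $L$ is the output of the unique optimum for some input. The two constraints are sums of elementary constraints, so the same statements hold for a fixed finite set of elementary constraints.*

*Proof of the existence claims.* Let $B=|\Sigma|+6$. Identify the digits $1,\dots,B-2$ with the symbols of $\Sigma$ and four further symbols $\circ,\bullet,\checkmark,\blacksquare$.

The machine has two registers, $P$ and $C$. It begins by loading both and pushing $\circ$ onto $C$. It then repeats the following round.

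1. Load $P$.
2. Pop from $P$ any number of digits other than $\blacksquare$, and then pop $\circ$.
3. Pop $\bullet$ from both registers simultaneously, any number of times. Then pop $\circ$ from $C$.
4. Either pop $\checkmark$ from $P$ and halt, or pop some $a\in\Sigma$ from $P$ and emit $a$.
5. Load $C$, and then push $\circ$ onto it.
6. Any number of times, pop $\bullet$ from $P$ while pushing $\bullet$ onto $C$. Then pop $\circ$ from $P$.

Take the two constraints that Lemma 3.2 gives for this machine. They depend only on $\Sigma$.

Every language $L$ is accepted by a deterministic automaton with states $0,1,2,\dots$ and initial state $0$, since we may use one state for each string in $\Sigma^*$. Given any finite or infinite automaton for $L$ with states numbered in this way, write the record

$$\circ\bullet^i a\bullet^j\circ\quad\text{for each transition from $i$ to $j$ on $a$},\qquad \circ\bullet^i\checkmark\quad\text{for each accepting state $i$}.$$

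Concatenate the records into a *table*. Each occurrence of $a$ or $\checkmark$ belongs to one record and determines that record's runs of $\bullet$. Hence the only substrings of the table with these two shapes are the records themselves.

Suppose the expansion of $\alpha$ does not terminate, and that it either equals the infinite table or begins with the finite table followed by $\blacksquare$. Consider a round that starts with $\bullet^i\circ$ at the top of $C$. The machine never pops $\blacksquare$, so it stays within the table. It can halt exactly when $i$ is accepting. It can emit $a$ and finish the round with $\bullet^j\circ$ at the top of $C$ exactly when there is a transition from $i$ to $j$ on $a$.

The computations thus emit exactly the words of $L$, and Lemma 3.2(a) gives $S(\vec w(\alpha))\cap\Sigma^+\subseteq L$. It remains to give every computation a strict bracketing. Leading digits always lie between $1$ and $B-2$, so we may take $\sigma=1/B$ in Lemma 3.3.

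For (a), use the infinite automaton. Its table has arbitrarily long runs of $\bullet$ and infinitely many $\circ$, so $\alpha$ is irrational and $\Lambda$ is dense. Each computation is finite, and Lemma 3.3 applies to it for small enough $\theta$.

For (b), use an automaton with $m$ states. Its table has length $\lambda=O(m^2)$. A round takes at most $\lambda+4$ steps, and both registers are loaded in every round but the last. Thus all ages are at most $g=2\lambda+8$, however long the emitted word.

By Bertrand's postulate there is a prime $q$ of $O(\lambda)$ bits with $q>2B(2B+1)^g$. Since $q>B^{\lambda+1}$, some $\alpha=p/q$ with $0<p<q$ has an expansion beginning with the table and $\blacksquare$. This expansion does not terminate, because $q$ is a prime larger than $B$. Now $\Lambda=\frac1q\mathbb Z$, so Lemma 3.3 applies to every computation with $\theta=1/q$. The integer weights $(q-p,\,p)$ therefore generate $L$. □

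The remaining direction of (b) holds for all local constraints.

**Theorem 4.2.** *For any finite set of local constraints and any rational weighting $\vec w$, the optimal candidates form a regular set. Hence the input-output mapping is a finite-state relation and $S(\vec w)$ is regular.*

*Proof.* Scale the weights to integers. Let $f_u(s)$ be the least cost of a candidate with input $u$ when the evaluator starts in state $s$. Let $s_0$ be the initial state, and put $\bar f_u=f_u-f_u(s_0)$. By the last observation of Section 2, the integer vectors $\bar f_u$ are uniformly bounded, so there are finitely many of them.

For a segment $x$, let $M_x(s,s')$ be the least cost of a string of columns with input $x$ leading from $s$ to $s'$, excluding end-of-word violations. Then

$$f_{xu}(s)=\min_{s'}\big(M_x(s,s')+f_u(s')\big).$$

So $x$ and $\bar f_u$ determine both $\bar f_{xu}$ and $f_{xu}(s_0)-f_u(s_0)$.

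Let a candidate $\gamma_1\cdots\gamma_m$ visit the states $s_0,\dots,s_m$, and let $u_j$ be the input that remains after $\gamma_j$. For every $j$,

$$\operatorname{cost}(s_{j-1},\gamma_j)+f_{u_j}(s_j)\ \ge\ f_{u_{j-1}}(s_{j-1}),\tag{5}$$

and the end-of-word cost at $s_m$ is at least $f_\varepsilon(s_m)$. The slacks in these inequalities sum to the candidate's cost minus the optimal cost. The candidate is thus optimal exactly when all of them are equalities.

Equality in (5) depends only on $s_{j-1}$, $\gamma_j$ and $\bar f_{u_j}$. A finite automaton can track $s_j$, guess $\bar f_{u_j}$, and check these equalities. It also checks that consecutive guesses are consistent and that the last is $\bar f_\varepsilon$, which forces all guesses to be correct. It accepts exactly the optimal candidates. □

Fitting weights to a finite set of tableaux is a linear program (Potts et al., 2010). Fitting them to a single surface form can be undecidable.

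**Corollary 4.3.** *There is a fixed pair of local constraints for which no algorithm decides whether a given word belongs to $S(\vec w)$ for some $\vec w$.*

*Proof.* Let $X\subseteq\Sigma^+$ be recursively enumerable and undecidable. For $x\in(0,1)$, the only digit that can be popped from $(x+d)/B$ is $d$. So for every $\alpha\in(0,1)$, a register acts as an ordinary stack above a pushed bottom marker. With two such stacks, a machine can guess and emit a word, store it, simulate a recognizer for $X$, and halt only on acceptance.

By Lemma 3.2(a), no weighting generates a word of $\Sigma^+\setminus X$, since every weighting is proportional to some $(1-\alpha,\alpha)$. Each computation has finitely many register values, all in $(0,1)$. By Lemmas 3.2(b) and 3.3, any irrational $\alpha$ generates all of $X$. □

## 5. The VC dimension of surface languages

Theorem 4.1 shatters the infinite set $\Sigma^+$ by means of very long underlying forms. We next ask how much capacity remains when their length is limited. In this section the constraints are fixed and $n$ grows.

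**Theorem 5.1.** *Let $k\ge2$. For any $k$ local constraints, the VC dimension of the class $\{S_n(\vec w)\}$ is at most*

$$k(k-1)\log_2 n+O(1).$$

*There is a set of $k$ local constraints, independent of $n$, for which it is at least*

$$k(k-1)\log_2 n-O(\log\log n).$$

*Proof of lower bound.* Put $r=k-1$, $B=2$ and $\Sigma=\{0,1,\dagger\}$. Apply Lemma 3.2 to the following machine with one register. For $j=1,\dots,r$ in turn, it loads $\alpha_j$ and emits $\dagger$, and then any number of times it pops a digit $d$ while emitting a bit $b$ of its choice. It keeps the sum of the products $bd$ modulo 2 in its control state. At the end it may halt, by a keep rule, only if this sum is $1$.

Let $N=2^{t_0}$ be large, and put

$$s=kt_0-\lceil\log_2(128r)\rceil,\qquad D=rs,\qquad \theta=8/N^r.$$

For $\alpha$ with irrational coordinates, let $d(\alpha)\in\mathbb F_2^D$ list the first $s$ binary digits of each $\alpha_j$. Identify $y\in\mathbb F_2^D$ with the word $\dagger y_1\cdots\dagger y_r$, where each block $y_j$ has $s$ bits. A computation emits this word exactly when $y\cdot d(\alpha)=1$. We will show that, for many $\alpha$, these computations have bracketings in $\Lambda_N$.

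Call such an $\alpha$ *good* if both of the following hold:

- (i) $\Lambda_N$ meets every closed interval of length $\theta$.
- (ii) For all $j$ and $t_0<t\le s$, the distance from $2^t\alpha_j$ to $\mathbb Z$ is at least $2^{t-t_0}\theta$.

Choose $\alpha$ uniformly at random. Condition (ii) fails with probability at most $4r2^{s-t_0}\theta=32r2^s/N^k\le\frac14$.

For (i), choose $x\in\mathbb R/\mathbb Z$ uniformly and independently of $\alpha$. Let $Z$ count the vectors $m\in\{0,\dots,N-1\}^r$ for which $m\cdot\alpha$ is within $2/N^r$ of $x$ modulo 1. The variables $m\cdot\alpha-x$ are uniform and pairwise independent. So $Z$ has mean $4$ and variance at most $4$, and Chebyshev's inequality gives $\Pr[Z=0]\le\frac14$.

By Markov's inequality, with probability at least $\frac12$ over $\alpha$, the set $U=\{x:Z>0\}$ has measure greater than $\frac12$. Then $U$ meets each of its translates, so every point of $\mathbb R/\mathbb Z$ is a difference of two points of $U$. Every real number is consequently within $4/N^r$ of $\Lambda_N$, which is (i). The good $\alpha$ thus have measure at least $\frac14$.

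Let $\alpha$ be good. After the machine loads $\alpha_j$ and pops $t$ digits, its register holds the fractional part $x_t$ of $2^t\alpha_j$. For $t\le t_0$ we have $x_t\in\Lambda_N$, and we set $\ell_t=h_t=x_t$. For $t>t_0$, use (i) to choose $\ell_t\in\Lambda_N$ at most $\theta$ below $\varphi_t(\ell_{t-1})$, and $h_t\in\Lambda_N$ at most $\theta$ above $\varphi_t(h_{t-1})$. By induction both are within $(2^{t-t_0}-1)\theta$ of $x_t$, so they lie in $[0,1]$ by (ii). The final keep rule reuses the previous numbers.

This is a bracketing in $\Lambda_N$ of a computation with $O(\log N)$ steps. Lemma 3.2 turns it into an input of length $O(N\log N)$. Choose $N$ of order $n/\log n$ so that this length is at most $n$. For good $\alpha$ we then have

$$y\in S_n(\vec w(\alpha))\iff y\cdot d(\alpha)=1,\tag{6}$$

and $D=k(k-1)\log_2n-O(\log\log n)$.

The set $G=\{d(\alpha):\alpha\text{ good}\}$ has density at least $\frac14$ in $\mathbb F_2^D$. To extract a shattered set, we use a squaring argument familiar from linear hashing (Alon et al., 1999). Let $V$ be a subspace, and suppose that the complement $X$ of $G+V$ has density $\beta$. For uniform $v$, the set $X\cap(X+v)$ has expected density $\beta^2$. Adjoining a suitable $v$ to $V$ therefore reduces the density of the complement to at most $\beta^2$.

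Start from $V=\{0\}$ and do this $\lceil\log_2 3D\rceil$ times. The density falls to at most $(3/4)^{3D}<2^{-D}$, so $G+V=\mathbb F_2^D$. Let $y^1,\dots,y^{D'}$ be a basis of $V^\perp$, so that $D'\ge D-\lceil\log_2 3D\rceil$. The map $d\mapsto(y^i\cdot d)_i$ is onto $\mathbb F_2^{D'}$ and vanishes on $V$, so its restriction to $G$ is also onto. By (6), the words $y^1,\dots,y^{D'}$ are shattered. □

*Proof of upper bound.* We follow the counting method of Elizalde and Woods (2007). Suppose the evaluator repeats a state within a sequence of insertions. Removing the intervening loop preserves the input and all other violations. Because weights are positive, any such loop in an optimal candidate has no violations. Removing all of them leaves a candidate of length $O(n)$ with the same violation vector.

Thus all optima for inputs of length at most $n$ have violation vectors in a box $\{0,\dots,M\}^k$, where $M=O(n)$ does not depend on the weights. Two weightings that order this box in the same way, including ties, have the same optima on those inputs.

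The order is determined by the position of $\vec w$ relative to $H\le(2M+1)^k$ hyperplanes through the origin. In the $(k-1)$-dimensional space where the weights sum to 1, these hyperplanes form $O(H^{k-1})$ faces of all dimensions. There are therefore $O(n^{k(k-1)})$ languages $S_n(\vec w)$, and the VC dimension is at most the binary logarithm of this number. □

Informally, there are $k-1$ independent weight ratios, and inputs of length $n$ can resolve about $k\log_2 n$ binary digits of each.

For one natural class of constraints, long underlying forms are never needed for short words.

**Corollary 5.2.** *Suppose every term of $k$ local constraints either counts a string on the output tier or counts single columns. Then the VC dimension of $\{S(\vec w)\}$ on words of length at most $n$ is at most $k(k-1)\log_2n+O(1)$. In particular, elementary constraints without contextual Max cannot satisfy Theorem 4.1(a).*

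*Proof.* Remove the deletion columns from an optimal candidate, obtaining a candidate for a shorter input. Those columns can be restored to any competitor for the shorter input. Restoring them leaves the output unchanged and always adds the same cost. The shortened candidate is therefore optimal, and its input is no longer than its output. So $S(\vec w)$ and $S_n(\vec w)$ agree on words of length at most $n$, and Theorem 5.1 applies. □

## 6. Discussion

The theorem of Bane et al. (2010) concerns a learner who is shown violation vectors, and nothing here contradicts it. Our results show how much that assumption contributes. Fig. 2 compares the two models as information is withheld. The bound $\log_2 k!$ for OT follows from counting rankings.

| Data | OT | HG, worst case |
|---|---|---|
| Binary tableaux | $k-1$ | $k-1$ |
| Surface forms, inputs of length at most $n$ | at most $\log_2k!$ | $(k(k-1)+o(1))\log_2n$ |
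| Surface forms, all inputs | at most $\log_2k!$ | infinite, already for $k=2$ |

Figure 2: VC dimension for $k$ constraints.

A class of infinite VC dimension is not PAC-learnable (Blumer et al., 1989). With the constraints of Theorem 4.1, well-formedness judgments on any set of words over $\Sigma$ imply nothing about any other such word. If finite VC dimension is a requirement on the class of human languages, as Niyogi (2006) suggests, then a finite set of local constraints guarantees it under ranking and does not guarantee it under weighting.

Restricting the weights to integers does not remove the difficulty. The languages over $\Sigma$ then include all finite languages together with $\Sigma^+$, so they cannot be identified in the limit from their positive examples (Gold, 1967). Nor does it help to allow resources polynomial in the word length and in the number of bits in the weights. By Theorem 4.1(b), an efficient PAC learner of that kind would learn deterministic finite automata, and so could be used to invert RSA (Kearns and Valiant, 1994).

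For individual grammars the comparison runs the other way. Rankings of simple local constraints can define mappings that are not finite-state (Frank and Satta, 1998; Gerdemann and Hulden, 2012). By Theorem 4.2, no rational weighting of any local constraints reproduces such a mapping. Locality thus limits what one rationally weighted grammar can compute, while still allowing a fixed constraint set to reach every regular language.

These are worst-case results. Our inventories are large, and our grammars also generate forms containing auxiliary segments outside $\Sigma$. We do not claim that any constraint set proposed for a natural language behaves in this way. What follows is that a general argument for the restrictiveness or learnability of HG must appeal to more than the number and locality of its constraints. Section 5 supplies two assumptions that give sample complexity polynomial in $k$ and logarithmic in length, up to a constant determined by the constraints: a bound on underlying forms, or faithfulness that ignores context. It remains to be seen which substantive restrictions on contextual faithfulness give the same guarantee.
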